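# Fundamental Systems of Trajectories and the Necessity of a Pointwise Majorant in Infinite Horizon Problems with Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** Lykina's existence theorem for infinite horizon control problems in weighted Sobolev spaces requires the trajectories to lie below a fixed function from a weighted Lebesgue space. We ask whether such a majorant is also necessary. It is, for linear time-varying dynamics with bounded continuous coefficients and a compact convex control set. Suppose that the pointwise constraint is dropped, or replaced by a strictly feasible bound on the weighted $L_p$-norm. Then optimal solutions exist for all continuous integrands of $p$-growth which are convex in the control if and only if the feasible trajectories have a majorant anyway. The proof rests on a second result. Every $n$-dimensional linear system with symmetric closed convex constraints, bounded controls and bounded initial states has $n$ trajectories which span, at all times simultaneously, an ellipsoid within a factor $2n$ of the set of attainable states. This factor cannot be lowered below $2n-1$. For bilinear dynamics in the plane, the majorant is not necessary.

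**Keywords** Infinite horizon · Optimal control · Existence theorem · Weighted Sobolev and Lebesgue spaces · Isoperimetric constraint · Ellipsoidal approximation

## 1 Introduction

Existence theorems on an infinite horizon need a condition which prevents a part of the objective from escaping to infinity. Strong uniform integrability was used for this purpose in [1], uniform estimates of the tails of the integral in [2, 3], and a pointwise bound on the integrand in [4]. Lykina [5] placed the states in a weighted Sobolev space and put the condition on the trajectories, in the form of the state constraint $|x(t)|\le\beta(t)$ with $\beta\in L_p(\mathbb R^+,\nu)$. One majorant $\beta$ then gives existence for a whole class of integrands of $p$-growth. She observed that some state equations supply a majorant by themselves, whereas an artificial one may change the solution, and she proposed an isoperimetric constraint as a substitute. A maximum principle for budget-constrained problems with linear dynamics was later proved in [6].

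We study the converse question: *if optimal solutions exist for the whole class of integrands, must there be a majorant?* One would expect a negative answer, since even a compact subset of $L_p$ need not have one.

Our main results are two theorems on linear dynamics. Theorem 4.1 answers the question affirmatively for bounded continuous coefficients and any compact convex control set. Existence for all integrands of the class, with no state constraint or with a strictly feasible constraint $\int_0^\infty|x|^p\nu\,dt\le d^p$, holds exactly when the pointwise constraint is satisfied automatically. This in turn holds exactly when the feasible trajectories are bounded in norm. No stability or controllability is assumed, and some controls may generate trajectories outside the weighted space.

The majorant is produced by Theorem 3.1, which extends the notion of a fundamental system from linear differential equations to linear control systems. Under symmetric closed convex constraints, with bounded controls and initial states, there are $n$ trajectories such that the matrix $Y(t)$ with these columns satisfies
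$$Y(t)\mathbb B\subset R(t)\subset 2n\,Y(t)\mathbb B\qquad\text{for all }t\ge0 .$$
Here $R(t)$ is the set of attainable states and $\mathbb B$ is the Euclidean unit ball. The best possible factor lies between $2n-1$ and $2n$.

Two lines of earlier work are close to this theorem. The first concerns ellipsoids. John's theorem [7] gives the factor $\sqrt n$ at each fixed time, but its ellipsoids need not be carried into one another by trajectories. Inner ellipsoidal estimates which do evolve with the system are classical [8–10]; in [10], a family of them is used, each touching the reachable tube along a curve. Theorem 3.1 provides a single one that is accurate in all directions and at all times, also under state constraints.

The second line concerns norms of input–output operators. For stable time-invariant systems, the $L_1$-norm of the impulse response is at most twice the sum of the Hankel singular values [11, 12]. The summation along antidiagonals in Lemma 3.1 is modelled on this estimate, and the all-pass example of Sect. 5.1 is adapted from the same literature. Recently Chen [13] characterized the boundedness of the Hardy operator with matrix weights in terms of the norm of its kernel. The constants there are sharp in $L_2$, and exponential in the dimension for the operator from $L_\infty$ to $L_p$. The latter result is closely related to the implication (b)⇒(a) of Theorem 4.1 in the special case where every control generates a trajectory in $L_p(\mathbb R^+,\nu)$. Those results are norm inequalities for fixed weights and involve no state constraints. Theorem 3.1 is pointwise, so the same trajectories serve for every weight and every exponent.

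Section 2 fixes the problem and the assumptions. The fundamental system is constructed in Sect. 3, and the converse existence theorem is proved in Sect. 4. The examples in Sect. 5 show the limits of both theorems. Section 6 contains the conclusions.

## 2 Preliminaries

### 2.1 Definitions and Notations

We write $\mathbb R^+=[0,\infty[$. The Euclidean norm and the corresponding operator norm are denoted by $|\cdot|$, and $\mathbb B$ is the closed Euclidean unit ball of the dimension required by the context.

**Definition 2.1**

(a) A *density function* is a continuous, positive, integrable function $\nu$ on $\mathbb R^+$.

(b) For $1<p<\infty$, the space $L_p^n(\mathbb R^+,\nu)$ consists of the measurable functions $x:\mathbb R^+\to\mathbb R^n$ with
$$\|x\|:=\Big(\int_0^\infty|x(t)|^p\nu(t)\,dt\Big)^{1/p}<\infty. \tag{1}$$
The space $W_p^{1,n}(\mathbb R^+,\nu)$ consists of the locally absolutely continuous $x$ with $\|x\|+\|\dot x\|<\infty$.

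(c) A set $C$ is called *symmetric* if it is nonempty and convex and $C=-C$. A *body* is a compact symmetric set with nonempty interior. Its polar is denoted by $C^\circ$.

The exponent $p$ and the density $\nu$ are arbitrary but fixed. Weak\* convergence refers to the unweighted space $L_\infty(\mathbb R^+)$, whose closed balls are weak\* compact and metrizable.

### 2.2 Infinite Horizon Optimal Control Problem

For $0<d\le\infty$, the problem $(P_d)$ is to minimize the Lebesgue integral
$$J(x,u):=\int_0^\infty r\big(t,x(t),u(t)\big)\,dt \tag{2}$$
subject to
$$(x,u)\in W_p^{1,n}(\mathbb R^+,\nu)\times L_p^m(\mathbb R^+,\nu), \tag{3}$$
$$\dot x(t)=a(t)+A(t)x(t)+B(t)u(t)\ \text{ a.e.},\qquad x(0)=x_0, \tag{4}$$
$$u(t)\in U\ \text{ a.e.}, \tag{5}$$
$$\|x\|\le d. \tag{6}$$
Let $\mathcal A$ be the set of pairs satisfying (3)–(5), and let $\mathcal A_d$ be the subset satisfying (6). Thus $(P_\infty)$ has no state constraint. In [5], the place of (6) is taken by
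$$|x(t)|\le\beta(t)\ \text{ for all }t\ge 0,\qquad \beta\in L_p(\mathbb R^+,\nu). \tag{7}$$

**Assumption 2.1** *The functions $a,A,B$ are continuous and bounded. The set $U\subset\mathbb R^m$ is nonempty, compact and convex.*

**Assumption 2.2** *The integrand $r(t,\xi,v)$ is continuous, is convex in $v$, and satisfies*
$$|r(t,\xi,v)|\le\alpha(t)+c\,(|\xi|^p+|v|^p)\,\nu(t) \tag{8}$$
*for some $\alpha\in L_1(\mathbb R^+)$ and $c>0$.*

*Remark 2.1*

(a) Inequality (8) is the growth condition of [5, Assumption 2.2], with the weight of the objective included in $r$.

(b) Under Assumption 2.1, a solution of (4), (5) satisfies (3) if and only if $\|x\|<\infty$. The set $\mathcal A$ is convex, and its trajectories are uniformly bounded on every bounded interval.

(c) Condition (3) is itself a restriction. Take $\dot x=x+u$, $x_0=0$, $U=[-1,1]$, $p=2$ and $\nu(t)=e^{-t}$. A solution which leaves $[-1,1]$ grows like $e^t$, so $\mathcal A$ consists of the pairs with $|x(t)|\le1$. It has a majorant, although the set of all solutions has none.

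## 3 A Fundamental System of Trajectories

In this section we consider the system
$$\dot y(t)=A(t)y(t)+B(t)v(t),\quad v(t)\in D(t)\ \text{ a.e.},\qquad y(t)\in S(t)\ \text{ for all }t\ge0. \tag{9}$$
A *process* is a pair $(y,v)$, with $y$ locally absolutely continuous and $v$ measurable, which satisfies (9) on $\mathbb R^+$. We put $R(t):=\{y(t)\mid (y,v)\text{ is a process}\}\subset\mathbb R^n$.

**Theorem 3.1** *Let $A$ and $B$ be locally integrable. Let the sets $D(t)\subset\mathbb R^m$ and $S(t)\subset\mathbb R^n$ be closed and symmetric. Assume that $S(0)$ is bounded, that $D(t)\subset\rho\mathbb B$ for a constant $\rho$, and that the support function $h(t,\gamma):=\max_{v\in D(t)}\gamma^Tv$ is measurable in $t$.*

*Then there are an $n\times n$ matrix function $Y$ and an $m\times n$ matrix function $V$ such that $(Yc,Vc)$ is a process for every $c\in\mathbb B$, and*
$$Y(t)\mathbb B\subset R(t)\subset 2n\,Y(t)\mathbb B\qquad\text{for all }t\ge0. \tag{10}$$

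*Remark 3.1* Fewer than $n$ columns cannot suffice if some $R(t)$ has interior points. Section 5.1 shows that $2n$ cannot be replaced by a number below $2n-1$, even if more columns are allowed.

*Proof* We proceed in four steps.

**Step 1.** We prove a version of the theorem in discrete time. This requires two lemmas.

**Lemma 3.1** *Let $X$ be a finite-dimensional real vector space with an ordered list of $2N$ positive semidefinite quadratic forms. Of these, $N$ are denoted by $q_1,\dots,q_N$, and the other $N$ are squares $f_1^2,\dots,f_N^2$ of linear functionals. Each family is numbered in its order of appearance. Assume that $Q:=\sum_iq_i$ is positive definite and that, for some $\kappa>0$,*
$$\sum_{j=1}^Nf_j^2\le\kappa^2Q. \tag{11}$$
*For $1\le k<2N$, let $X_k^+$ be the common null space of the first $k$ forms and $X_k^-$ that of the remaining forms. Assume that $X_k^-+X_k^+$ has codimension at most $n$ for every $k$.*

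*If $z_1,\dots,z_N\in X$ satisfy $q_i(z_j)\le1$ for all $i,j$, then*
$$\sum_{j=1}^Nf_j(z_j)\le2n\kappa N. \tag{12}$$

*Proof* We use $Q$ as the scalar product of $X$ and denote a quadratic form and its bilinear form by the same letter. Let $e_j\in X$ represent $f_j$. By the Cauchy–Schwarz inequality,
$$f_j(z_j)=\sum_iq_i(e_j,z_j)\le\sum_iq_i(e_j)^{1/2}.$$
It is therefore enough to show that
$$\sum_{i+j=k+1}q_i(e_j)^{1/2}\le n\kappa,\qquad k=1,\dots,2N-1. \tag{13}$$

Fix $k$. Each $q_i$ vanishes on one of the spaces $X_k^-$, $X_k^+$, so these spaces are orthogonal. Let $H$ be the orthogonal complement of their sum, $P$ the orthogonal projection onto $H$, and $\{h_s\}$ an orthonormal basis of $H$. Put $\tau_i:=\sum_sq_i(h_s)$. Then $q_i\le\tau_iQ$ on $H$. Since $\dim H\le n$, we have
$$\sum_i\tau_i\le n,\qquad \sum_jQ(Pe_j)=\sum_s\sum_jf_j(h_s)^2\le n\kappa^2. \tag{14}$$

Let the first $k$ forms be $q_1,\dots,q_{i_0}$ and $f_1^2,\dots,f_{j_0}^2$, where $i_0+j_0=k$. If $i+j=k+1$, then either $i\le i_0$ and $j>j_0$, or $i>i_0$ and $j\le j_0$.

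In the first case $f_j$ vanishes on $X_k^-$. Hence $e_j\perp X_k^-$ and $e_j-Pe_j\in X_k^+$. As $q_i$ vanishes on $X_k^+$, we get $q_i(e_j)=q_i(Pe_j)$. The second case gives the same equality, with the roles of the two spaces exchanged. Thus
$$\sum_{i+j=k+1}q_i(e_j)^{1/2}\le\sum_{i+j=k+1}\tau_i^{1/2}\,Q(Pe_j)^{1/2}.$$
Each $i$ and each $j$ occurs at most once in this sum. The Cauchy–Schwarz inequality and (14) now give (13). □

**Lemma 3.2** *Let $b_1,\dots,b_L$ be $n\times m$ matrices, and let $D_1,\dots,D_L\subset\mathbb R^m$ and $S_0,\dots,S_L\subset\mathbb R^n$ be bodies. For $z=(y_0,v_1,\dots,v_L)\in X:=\mathbb R^{n+mL}$ put*
$$y_l(z):=y_0+\sum_{s\le l}b_sv_s,\qquad K:=\{z\mid v_l\in D_l,\ y_l(z)\in S_l\text{ for all }l\}.$$
*Then there is a square matrix $T$ such that $T\mathbb B\subset K$ and $y_l(K)\subset2n\,y_l(T\mathbb B)$ for $l=0,\dots,L$.*

*Proof* The set $K$ and its images $y_l(K)$ are bodies. We define two compact sets of linear functionals on $X$:

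- $\mathcal G$ consists of the functionals $\gamma^Tv_l$ with $\gamma\in D_l^\circ$ and $\eta^Ty_l$ with $\eta\in S_l^\circ$;
- $\mathcal F$ consists of those functionals $\eta^Ty_l$ whose maximum on $K$ equals $1$.

Then $K=\{z\mid g(z)\le1\text{ for all }g\in\mathcal G\}$. For each functional we fix one representation, and we say that $\gamma^Tv_l$ *belongs to step $l$* and $\eta^Ty_l$ *belongs to node $l$*.

We claim that, for $0<\kappa<1/(2n)$, there is no inequality
$$\sum_j\mu_jf_j^2\le\kappa^2\sum_i\lambda_ig_i^2\quad\text{on }X \tag{15}$$
between finite convex combinations with $f_j\in\mathcal F$ and $g_i\in\mathcal G$.

Suppose that there is one. After a small increase of $\kappa$, we can include among the $g_i$, with positive weights, a basis of the functionals of $y_0$ and a basis of the functionals of each $v_l$, so that the difference of the two sides becomes positive definite. We can then perturb the weights to positive rational numbers. Repeating functionals according to a common denominator $N$, we obtain
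$$\sum_{j=1}^Nf_j^2\le\kappa^2\sum_{i=1}^Ng_i^2,\qquad \kappa<\frac1{2n}. \tag{16}$$
Let $N_l$ be the number of the $g_i$ belonging to step $l$, and let $\omega_l(v_l)$ be the arithmetic mean of their squares. The form $\omega_l$ is positive definite on $\mathbb R^m$, and $\omega_l\le1$ on $D_l$.

We divide step $l$ into $N_l$ substeps. Let $\hat X$ be the space with coordinates $y_0\in\mathbb R^n$ and $v_{l,s}\in\mathbb R^m$, $1\le s\le N_l$. Define $\pi:\hat X\to X$ by keeping $y_0$ and setting $v_l=N_l^{-1}\sum_sv_{l,s}$.

On $\hat X$ we form the following list. It starts with the forms $(f_j\circ\pi)^2$ and $(g_i\circ\pi)^2$ belonging to node $0$, in any order. Next come $\omega_1(v_{1,1}),\dots,\omega_1(v_{1,N_1})$, then the forms belonging to node $1$, and so on up to node $L$. The $N$ forms other than the $(f_j\circ\pi)^2$ are the $q_i$. Their sum is positive definite. By the convexity of $\omega_l$, it is at least $\sum_i(g_i\circ\pi)^2$. Hence (16) implies (11).

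Cut the list after $k$ forms, and call a substep *early* if its form precedes the cut. Write $\hat z\in\hat X$ as $z^-+z^+$, where $z^-$ retains $y_0$ and the early $v_{l,s}$, and $z^+$ retains the other coordinates. The first $k$ forms vanish at $z^+$. Suppose that
$$y_0+\sum_{(l,s)\text{ early}}N_l^{-1}b_lv_{l,s}=0. \tag{17}$$
Then the remaining forms vanish at $z^-$, since for every node $l$ with a form after the cut, $y_l(\pi z^-)$ is the left side of (17). Thus $\hat X_k^-+\hat X_k^+$ contains the subspace defined by the $n$ equations (17).

Choose $z_j\in K$ with $f_j(z_j)=1$, and lift it to $\hat X$ by setting $v_{l,s}=v_l$. All $q_i$ are at most $1$ at the lifted points. Lemma 3.1 gives $N\le2n\kappa N$, a contradiction. This proves the claim.

We now identify functionals with vectors. By the claim, the compact convex hull of the matrices $\kappa^2gg^T-ff^T$, with $g\in\mathcal G$ and $f\in\mathcal F$, does not meet the cone of positive semidefinite matrices. Strict separation yields a positive semidefinite matrix $G\ne0$ with
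$$\kappa^2g^TGg<f^TGf\qquad\text{for all }g\in\mathcal G,\ f\in\mathcal F.$$
Since $\mathcal G$ spans the dual of $X$, we can normalize $G$ by $\max_{\mathcal G}g^TGg=1$, and the matrices so normalized form a compact set. Letting $\kappa\uparrow1/(2n)$, we find $G$ with $g^TGg\le1$ on $\mathcal G$ and $f^TGf\ge(2n)^{-2}$ on $\mathcal F$.

Put $T:=G^{1/2}$. The support function of $T\mathbb B$ is $f\mapsto(f^TGf)^{1/2}$, so these two inequalities are the two required inclusions. □

**Step 2.** We apply Lemma 3.2 to a discretization of (9). Let $\Phi$ be the fundamental matrix of $\dot y=Ay$ with $\Phi(0)=I$. Replacing $y,B,S$ by $\Phi^{-1}y,\Phi^{-1}B,\Phi^{-1}S$, we may assume that $A=0$. The closure $C(t)$ of $R(t)$ is a compact symmetric subset of $S(t)$, and
$$C(t)\subset C(s)+\rho\,\Big|\int_s^t|B(\tau)|\,d\tau\Big|\,\mathbb B\qquad\text{for all }s,t\ge0. \tag{18}$$

Fix $k\in\mathbb N$ and put $\epsilon:=1/k$. Divide $[0,k]$ into $L$ equal intervals $I_l$ with endpoints $t_{l-1},t_l$. A bar will denote averaging over these intervals. We take $L$ so large that
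$$|I_l|\le\epsilon,\qquad(\rho+1)\int_{I_l}|B|\,dt\le\epsilon,\qquad\rho\int_0^k|B-\bar B|\,dt\le\epsilon. \tag{19}$$
Put $b_l:=\int_{I_l}B\,dt$ and $S_l:=C(t_l)+\epsilon\mathbb B$. Let $D_l\subset(\rho+1)\mathbb B$ be the body with support function
$$\gamma\mapsto\frac1{|I_l|}\int_{I_l}h(t,\gamma)\,dt+\epsilon|\gamma|.$$

Given a process $(y,v)$, let $z$ consist of $y(0)$ and the averages of $v$ over the $I_l$. These averages lie in $D_l$, and
$$|y(t_l)-y_l(z)|=\Big|\int_0^{t_l}(B-\bar B)v\,dt\Big|\le\epsilon.$$
Hence $z\in K$, and consequently $C(t_l)\subset y_l(K)+\epsilon\mathbb B$.

Take $T$ from Lemma 3.2. For $t\in I_l$, let $W(t)$ be the block of rows of $T$ corresponding to $v_l$. Let $Z(0)$ be the block corresponding to $y_0$, and put $Z(t):=Z(0)+\int_0^tBW\,d\tau$. Then $Z(t_l)\mathbb B=y_l(T\mathbb B)$. For $t\in I_l$ we have $W(t)\mathbb B\subset D_l$ and $|Z(t)-Z(t_l)|\le\epsilon$.

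We append the constant block $\epsilon I$ of $n$ columns to $Z$, and $n$ zero columns to $W$. Then still $\dot Z=BW$, and now $ZZ^T\ge\epsilon^2I$. By Lemma 3.2, (18) and (19),
$$Z(t)\mathbb B\subset C(t)+4\epsilon\mathbb B,\qquad C(t)\subset2n\,Z(t)\mathbb B+(2n+2)\epsilon\mathbb B,\qquad 0\le t\le k. \tag{20}$$

**Step 3.** We reduce the number of columns to $n$. Put $\Gamma:=ZZ^T$ and $F:=WZ^T\Gamma^{-1}$. The function $F$ is bounded and measurable on $[0,k]$. Define
$$\dot Y_k=BFY_k,\qquad Y_k(0)=\Gamma(0)^{1/2},\qquad V_k:=FY_k.$$
Both $\Gamma$ and $Y_kY_k^T$ solve the linear equation $\dot\Gamma=BF\Gamma+\Gamma(BF)^T$ with the same initial value. They are therefore equal, and $Y_k(t)\mathbb B=Z(t)\mathbb B$.

The matrix $O:=Z^T\Gamma^{-1}Y_k$ satisfies $O^TO=Y_k^T\Gamma^{-1}Y_k=I$ and $V_k=WO$. Hence $V_k(t)\mathbb B\subset D_l$ on $I_l$.

**Step 4.** We let $k\to\infty$. Extend $V_k$ by zero. We have $|V_k(t)|\le\rho+1$, and $Y_k(0)$ is bounded by (20). Along a subsequence, $V_k\to V$ weakly\* and $Y_k(0)\to Y(0)$. Then
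$$Y_k(t)\to Y(t):=Y(0)+\int_0^tBV\,d\tau\qquad\text{for every }t.$$
From (20) we obtain
$$Y(t)\mathbb B\subset C(t)\subset2n\,Y(t)\mathbb B. \tag{21}$$

For $c\in\mathbb B$, $\gamma\in\mathbb R^m$ and $0\le s<t\le k$, the definition of $D_l$ gives
$$\int_s^t\gamma^TV_kc\,d\tau\le\int_s^th(\tau,\gamma)\,d\tau+\epsilon|\gamma|\,(t-s+2\rho).$$
The term $2\rho$ accounts for the two intervals $I_l$ which may be only partly contained in $[s,t]$. Passing to the limit and differentiating, we get $\gamma^TV(t)c\le h(t,\gamma)$ a.e. Using countable dense sets of $\gamma$ and $c$, we conclude that $V(t)\mathbb B\subset D(t)$ a.e.

Since $C(t)\subset S(t)$, every pair $(Yc,Vc)$ with $c\in\mathbb B$ is a process. This gives the first inclusion in (10), and the second follows from (21). □

If there is no state constraint, symmetry of the control set can be dispensed with.

**Corollary 3.1** *Let Assumption 2.1 hold. Choose $u^0\in U$ and $\delta>0$ with $u^0+\delta(U-U)\subset U$. Then there are solutions $x^0,\dots,x^n$ of (4), (5) such that every solution $x$ of (4), (5) satisfies*
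$$|x(t)-x^0(t)|\le\frac{2n}\delta\sum_{i=1}^n|x^i(t)-x^0(t)|\qquad\text{for all }t\ge0. \tag{22}$$

*Proof* Any relative interior point of $U$ can serve as $u^0$. Let $x^0$ be the solution for the constant control $u^0$. Apply Theorem 3.1 with $D(t)=\delta(U-U)$, $S(0)=\{0\}$ and $S(t)=\mathbb R^n$ for $t>0$. Let $x^i$ be the sum of $x^0$ and the $i$th column of $Y$. Since $\delta(x(t)-x^0(t))\in R(t)$, the estimate follows from (10). □

*Remark 3.2* These $n+1$ solutions do not depend on $p$ or $\nu$. Whenever they belong to $L_p^n(\mathbb R^+,\nu)$, all solutions do, and (22) provides a majorant (7).

## 4 A Converse Existence Theorem

**Theorem 4.1** *Let $1<p<\infty$, let $\nu$ be a density function, and let Assumption 2.1 hold. Let $0<d\le\infty$, and assume that $\|\hat x\|<d$ for some $(\hat x,\hat u)\in\mathcal A$. Then the following statements are equivalent.*

(a) *There is $\beta\in L_p(\mathbb R^+,\nu)$ such that (7) holds for all $(x,u)\in\mathcal A$.*

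(b) *$\sup\{\|x\|\mid(x,u)\in\mathcal A\}<\infty$.*

(c) *Problem $(P_d)$ has an optimal solution for every integrand satisfying Assumption 2.2.*

(d) *Problem $(P_d)$ has an optimal solution for every integrand which satisfies Assumption 2.2, does not depend on the control, and is continuously differentiable in the state.*

*Remark 4.1* The integrands in (d) satisfy Assumptions 2.1–2.3 of [5]. Statements (a) and (b) concern the whole set $\mathcal A$ and do not involve $d$. Thus a strictly feasible constraint (6) gives existence for the whole class only if existence already holds without it. For an individual integrand the constraint may still be useful.

*Proof* The implication (c)⇒(d) is trivial. We prove (a)⇒(c), (d)⇒(b) and (b)⇒(a).

**Step 1.** The implication (a)⇒(c) is essentially the theorem of [5]. It follows from the known tail criterion, cf. [2, 3], which we record in a form that also covers Sect. 5.2.

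**Lemma 4.1** *Replace the right side of (4) by a continuous function $f(t,x,u)$ which is affine in $u$. Assume that $f$ is Lipschitz in $x$ and that $|f|\le c(1+|x|)$, both uniformly for $t\ge0$ and $u\in U$. If $\mathcal A_d\neq\emptyset$ and*
$$\lim_{T\to\infty}\ \sup_{(x,u)\in\mathcal A_d}\int_T^\infty|x|^p\nu\,dt=0, \tag{23}$$
*then $(P_d)$ has an optimal solution for every integrand satisfying Assumption 2.2.*

*Proof* Take a minimizing sequence $(x_N,u_N)$. By Gronwall's inequality and the Arzelà–Ascoli theorem, we may assume that $x_N\to x$ locally uniformly and $u_N\to u$ weakly\*. The limit satisfies (5), since $U$ is closed and convex. It satisfies the state equation, since $f$ is affine in $u$. By (23), $\|x_N-x\|\to0$, so that $(x,u)\in\mathcal A_d$.

On $[0,T]$, the difference $r(t,x_N,u_N)-r(t,x,u_N)$ tends to zero uniformly. The functional $w\mapsto\int_0^Tr(t,x,w)\,dt$ is convex and $L_2$-continuous on the $U$-valued controls, hence weakly lower semicontinuous there. By (8) and (23), the integrals of $|r|$ over $[T,\infty[$ tend to zero uniformly on $\mathcal A_d$. Therefore $J(x,u)\le\liminf J(x_N,u_N)$. □

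**Step 2.** We prove (d)⇒(b). Suppose that $(x_N,u_N)\in\mathcal A$ and $\|x_N\|\to\infty$. If $d=\infty$, the integrand $r=-|\xi|^p\nu(t)$ has infimum $-\infty$, which contradicts (d).

If $d<\infty$, we take
$$r(t,\xi):=\big(e^{-t}|\xi-\hat x(t)|^p-|\xi|^p\big)\nu(t).$$
This integrand belongs to the class in (d). We have $J>-d^p$ on $\mathcal A_d$, because equality would require both $x=\hat x$ and $\|x\|=d$.

For large $N$, choose $\theta_N\in\,]0,1[$ such that $\tilde x_N:=\hat x+\theta_N(x_N-\hat x)$ has norm $d$. By convexity, $\tilde x_N$ is the trajectory of a pair in $\mathcal A_d$. Since $\theta_N\le2d/\|x_N-\hat x\|\to0$, we have $\tilde x_N\to\hat x$ locally uniformly. Hence, for every $T$,
$$\limsup_{N\to\infty}\int_0^\infty e^{-t}|\tilde x_N-\hat x|^p\nu\,dt\le e^{-T}(2d)^p.$$
The infimum of $J$ is therefore $-d^p$. It is not attained, which contradicts (d).

**Step 3.** We prove (b)⇒(a). Let $M$ be the supremum in (b). Corollary 3.1 is not sufficient here, as Remark 2.1(c) shows. We shall construct a symmetric system (9) which contains a translate of $\mathcal A$ and whose trajectories are still bounded in norm.

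Choose pairs $(x_k,u_k)\in\mathcal A$, $k\ge1$, whose controls are weak\* dense among the controls of $\mathcal A$ and take all their values in $U$. The pair
$$(\bar x,\bar u):=\sum_{k\ge1}2^{-k}(x_k,u_k)$$
solves (4), (5) and has $\|\bar x\|\le M$. It therefore belongs to $\mathcal A$. For bounded measurable $v$, put
$$y_v(t):=\Phi(t)\int_0^t\Phi(s)^{-1}B(s)v(s)\,ds.$$
Weak\* convergence of a sequence of controls implies pointwise convergence of these functions. By (b),
$$\bar u+v\in U\ \text{a.e.}\ \text{ and }\ \|y_v\|<\infty\quad\Longrightarrow\quad\|y_v\|\le2M. \tag{24}$$

Let $D(t)$ be the closed convex hull of $\{u_k(t)-u_l(t)\mid k,l\ge1\}$. These sets are symmetric and uniformly bounded, and their support function
$$h(t,\gamma)=\sup_{k,l}\gamma^T\big(u_k(t)-u_l(t)\big)$$
is measurable in $t$. The set $\mathcal D$ of measurable selections of $D$ is weak\* closed and contains every $u_k-\bar u$. Hence
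$$u-\bar u\in\mathcal D\qquad\text{for all }(x,u)\in\mathcal A. \tag{25}$$

The next lemma uses a finite-dimensional correction of the kind familiar from admissibility theory [14].

**Lemma 4.2** *There is a constant $M_1$ such that $\|y_v\|\le M_1$ for all $v\in\mathcal D$ with $\|y_v\|<\infty$.*

*Proof* Let $\mathcal V$ be the vector space of bounded measurable functions $v$ with bounded support such that $\bar u\pm\epsilon v\in U$ a.e. for some $\epsilon>0$. Put
$$\mathcal V_1:=\{v\in\mathcal V\mid\bar u+v\in U\text{ a.e.}\},\qquad\mathcal V_0:=\{v\in\mathcal V\mid\|y_v\|<\infty\}.$$
The set $\mathcal V_1$ is convex, bounded in $L_\infty$, and absorbing in $\mathcal V$. If $v\in\mathcal V$ and $\int_0^\infty\Phi^{-1}Bv\,dt=0$, then $y_v$ has bounded support. Thus the subspace $\mathcal V_0$ has codimension at most $n$.

Let $\mathcal E$ be a complement of $\mathcal V_0$ in $\mathcal V$, and let $\Lambda$ be the projection onto $\mathcal E$ along $\mathcal V_0$. Since $\mathcal E$ is finite-dimensional, it has a norm $|\cdot|_{\mathcal E}$ whose closed unit ball lies in $\mathcal V_1$.

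For $v\in\mathcal V_1$, convexity shows that $(v-\Lambda v)/(1+|\Lambda v|_{\mathcal E})$ lies in $\mathcal V_1\cap\mathcal V_0$. By (24),
$$\|y_v-y_{\Lambda v}\|\le2M\,(1+|\Lambda v|_{\mathcal E}). \tag{26}$$
We claim that $\lambda_0:=\sup_{v\in\mathcal V_1}|\Lambda v|_{\mathcal E}$ is finite. Otherwise there are $v_N\in\mathcal V_1$ with $\lambda_N:=|\Lambda v_N|_{\mathcal E}\to\infty$ and $\Lambda v_N/\lambda_N\to e\in\mathcal E\setminus\{0\}$. The functions $y_{v_N}/\lambda_N$ tend to zero pointwise. Dividing (26) by $\lambda_N$ and applying Fatou's lemma, we get $\|y_e\|\le2M$. This contradicts $\mathcal E\cap\mathcal V_0=\{0\}$.

Next we show that $\mathcal D$ lies in the weak\* closure of $\mathcal V_1-\mathcal V_1$. Let $\varphi\in L_1^m(\mathbb R^+)$ and $N\in\mathbb N$. Let $k(t)$ be the least index which maximizes $\varphi(t)^Tu_k(t)$ over $k\le N$. Put $w(t):=u_{k(t)}(t)-\bar u(t)$ for $t\le N$, and $w(t):=0$ for $t>N$.

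For $\epsilon=2^{-N}$, both $\bar u(t)+\epsilon w(t)$ and $\bar u(t)-\epsilon w(t)$ are countable convex combinations of the $u_k(t)$. Hence $w\in\mathcal V_1$. Define $w'\in\mathcal V_1$ in the same way with a minimizing index. By monotone convergence,
$$\int_0^\infty\varphi^T(w-w')\,dt=\int_0^N\max_{k,l\le N}\varphi^T(u_k-u_l)\,dt\ \longrightarrow\ \int_0^\infty h\big(t,\varphi(t)\big)\,dt$$
as $N\to\infty$. The limit is at least $\int_0^\infty\varphi^Tv\,dt$ for every $v\in\mathcal D$. The separation theorem gives the asserted inclusion.

Now let $v\in\mathcal D$. Choose $w_N,w_N'\in\mathcal V_1$ with $w_N-w_N'\to v$ weakly\*. Since $\lambda_0<\infty$, we may assume that $\Lambda(w_N-w_N')\to e\in\mathcal E$. By (26) and Fatou's lemma,
$$\|y_v-y_e\|\le4M(1+\lambda_0)=:M_1.$$
If $\|y_v\|<\infty$, then $e\in\mathcal V_0$. Hence $e=0$ and $\|y_v\|\le M_1$. □

We now turn the condition $\|y\|<\infty$ into a state constraint. Put
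$$\mathcal K:=\{y_v\mid v\in\mathcal D,\ \|y_v\|<\infty\},\qquad\mathcal K(t):=\{y(t)\mid y\in\mathcal K\},$$
and let $S(t)$ be the closure of $\mathcal K(t)$. These sets are symmetric, and $S(0)=\{0\}$. Theorem 3.1 applies to the system (9) with the data $A,B,D,S$.

Every process $(y,v)$ of this system satisfies $\|y\|\le M_1$. To see this, let $T>0$ and $0<\theta<1$. The origin is a relative interior point of the symmetric set $\mathcal K(T)$, so $\theta y(T)\in\mathcal K(T)$. Choose $\tilde y\in\mathcal K$ with $\tilde y(T)=\theta y(T)$. The function equal to $\theta y$ on $[0,T]$ and to $\tilde y$ afterwards belongs to $\mathcal K$. By Lemma 4.2,
$$\theta^p\int_0^T|y|^p\nu\,dt\le M_1^p.$$
It remains to let $\theta\to1$ and $T\to\infty$.

In particular, the columns $y^1,\dots,y^n$ of the matrix $Y$ from Theorem 3.1 have finite norm. If $(x,u)\in\mathcal A$, then $x-\bar x\in\mathcal K$ by (25), so $(x-\bar x,u-\bar u)$ is a process. From (10) we obtain
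$$|x(t)|\le\beta(t):=|\bar x(t)|+2n\sum_{i=1}^n|y^i(t)|\qquad\text{for all }t\ge0,$$
and $\|\beta\|\le M+2n^2M_1$. This proves (a) and completes the proof of the theorem. □

## 5 Two Examples

### 5.1 A Lower Bound for the Factor in Theorem 3.1

Let $0<\epsilon<1$, and consider the transfer function
$$H(s):=\frac1{s+1}\prod_{j=1}^{n-1}\frac{s-\epsilon^j}{s+\epsilon^j}.$$
It is stable, strictly proper and of degree $n$, and $|H|\le1$ on the imaginary axis. It is the Laplace transform of $g(t)=\eta^Te^{At}B$ for a constant $n\times n$ matrix $A$ and vectors $B,\eta\in\mathbb R^n$.

Put $s_i:=\epsilon^{i+1/2}$ for $i=0,\dots,n-1$. Then $H(s_i)\to(-1)^i$ as $\epsilon\to0$. The functions $e^{-s_0t}$ and $e^{-s_it}-e^{-s_{i-1}t}$, $1\le i\le n-1$, are nonnegative, and their sum is at most $1$. Hence
$$\int_0^\infty|g|\,dt\ \ge\ |H(s_0)|+\sum_{i=1}^{n-1}|H(s_i)-H(s_{i-1})|\ \longrightarrow\ 2n-1. \tag{27}$$

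Consider (9) with $D(t)=[-1,1]$, $S(0)=\{0\}$ and $S(t)=\mathbb R^n$ for $t>0$. Let $Y$ and $V$ have any finite number of columns. Suppose that $(Yc,Vc)$ is a process for every $c\in\mathbb B$, and that $R(t)\subset\lambda Y(t)\mathbb B$ for all $t$.

Then $|V(t)|\le1$ a.e., and $\eta^TY$ is the convolution of $g$ with $V$. Plancherel's theorem, applied to the restriction of $V$ to $[0,T]$, gives
$$\int_0^T|\eta^TY(t)|^2\,dt\le T.$$
On the other hand,
$$\lambda\,|\eta^TY(t)|\ge\sup_{\xi\in R(t)}\eta^T\xi=\int_0^t|g|\,d\tau.$$
Letting $T\to\infty$, we get $\lambda\ge\int_0^\infty|g|\,dt$. By (27), no factor below $2n-1$ is valid in Theorem 3.1, even for time-invariant systems with a single control.

### 5.2 A Bilinear System without a Majorant

The class of [5] includes bilinear dynamics, and for these Theorem 4.1 fails. Let $n=p=2$, $U=[0,1]$, and
$$\dot x_1=-ux_1,\qquad\dot x_2=\frac{\dot w}{w}\,x_2+ux_1,\qquad x(0)=(1,0). \tag{28}$$
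One may think of a stock $x_1$ which can be spent only once and is invested in an asset with price $w(t)$.

Put $t_k:=k^2+3k$. The interval $[t_{k-1},t_k]$ has length $2k+2$ and contains the unit intervals
$$I_k:=[t_{k-1}+k,\ t_{k-1}+k+1],\qquad I_k':=[t_k-1,\ t_k].$$
Since $\ln2<1$, there is a $C^1$ function $w$ with $w(0)=1$ and $|\dot w/w|\le1$ such that
$$w=2^{-k}\text{ on }I_k,\qquad w=1\text{ on }I_k',\qquad2^{-k}\le w\le1\text{ on }[t_{k-1},t_k].$$
Choose continuous functions $\psi_k\ge0$ with support in $I_k'$ and integral $1$, and define the density
$$\nu(t):=e^{-t}+\sum_{k\ge1}\frac{\psi_k(t)}{k\,4^k}.$$

For every control, $x_1$ is nonincreasing with values in $[0,1]$, and
$$x_2(t)=w(t)\int_0^t\frac{-\dot x_1(s)}{w(s)}\,ds.$$
Put $\sigma_k:=\sum_{j=1}^k2^{j-k}\big(x_1(t_{j-1})-x_1(t_j)\big)$. Then $\sigma_k\le1$, $\sum_k\sigma_k\le2$, and $0\le x_2\le2^k\sigma_k$ on $[t_{k-1},t_k]$. Consequently,
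$$\int_{t_{N-1}}^\infty x_2^2\,\nu\,dt\le\sum_{k\ge N}4^ke^{-t_{k-1}}+\frac2N.$$
The right side is finite, does not depend on the control, and tends to zero. Thus every control is feasible, and statement (b) of Theorem 4.1 holds. By Lemma 4.1, statements (c) and (d) hold whenever $\mathcal A_d\ne\emptyset$.

However, the indicator function of $I_k$, used as a control, gives $x_2=(1-e^{-1})2^k$ on $I_k'$. Every common majorant $\beta$ therefore satisfies
$$\int_0^\infty\beta^2\nu\,dt\ge(1-e^{-1})^2\sum_{k\ge1}\frac1k=\infty,$$
so statement (a) fails.

## 6 Conclusions

For linear dynamics with bounded continuous coefficients and a compact convex control set, a pointwise majorant is necessary as well as sufficient for existence over the whole class of integrands of $p$-growth. A strictly feasible bound on the weighted $L_p$-norm cannot replace it. An existence theorem which goes further under such a bound must restrict the integrands, for example by a sign condition or by slower growth.

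The reason is that a linear system with symmetric constraints is described at all times, up to the factor $2n$, by $n$ of its trajectories. The exact value of the best factor, which lies in $[2n-1,2n]$, remains open. It would also be of interest to know for which nonlinear systems finitely many trajectories majorize all the others. By Sect. 5.2, this fails for some bilinear systems in the plane.
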